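# The Worst-Case Width of Generalized Gumbel-max Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Lorberbom et al. (2021) generalize the Gumbel-max causal mechanism with learnable "gadgets". A gadget computes $W$ scores from a distribution on $K$ outcomes, adds shared noise, and decodes the winning index by a fixed map. We determine how large the width $W$ must be in the worst case, allowing arbitrary scores and arbitrary input-independent noise. If $W=o(K^2)$, there are explicit query distributions on which every such mechanism loses a factor $2-o(1)$ in the probability that factual and counterfactual outcomes agree, although a simple mechanism is exactly maximal. Untrained Gumbel-max never loses more than a factor 2. For all sufficiently large $K$ and all $W\ge K$, the worst-case excess over the best mechanism, for losses in $[0,1]$, is $\Theta(\min\{1,K/\sqrt W\})$. With an unrestricted network, the second gadget of Lorberbom et al. attains this rate, so $\Theta(K/\varepsilon^2)$ latent clusters are necessary and sufficient to guarantee a small excess $\varepsilon$. If the decoding may depend on the input, the rate becomes $\Theta(\sqrt{K/W})$.

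## 1 Introduction

Experiments reveal the distribution of outcomes under each treatment, but they do not reveal how the outcomes of one individual are related across treatments. That relation is supplied by a causal mechanism. As an example, suppose that patients come in hidden types with distinct frequencies, and that each treatment sends each type to its own outcome. The natural mechanism holds the type fixed. A patient who had the third most likely outcome under one treatment would have had the third most likely outcome under another.

Oberst and Sontag (2019) use the Gumbel-max trick as a default mechanism. Lorberbom et al. (2021) propose to learn the mechanism instead. They show that Gumbel-max is within a factor 2 of the maximal coupling, that no mechanism is maximal on all pairs of distributions, and that two trainable gadgets can empirically improve on Gumbel-max for a given distribution of queries. They leave open how closely these gadgets, or better designs of the same kind, can approach the best mechanism for those queries.

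We answer this question in the worst case. Both gadgets add noise to a vector of scores and decode the argmax, and we call the length of that vector the *width*. We first show that, for a version of the hidden-type example with $K$ outcomes, no mechanism of width $o(K^2)$ improves asymptotically on the agreement probability of Gumbel-max. We then find the exact order of the worst-case excess loss at every width. The second gadget turns out to be optimal for its width up to a constant factor, and learning the noise distribution would not change the rate. Finally, we show that letting the network relabel the winner reduces the required width by a factor of order $K$.

In each of our hard instances, some mechanism is maximal on every query. The losses we exhibit are therefore due to the architecture, and do not follow from the known impossibility results for couplings.

## 2 Background

**Mechanisms and couplings.** Write $[K]=\{1,\dots,K\}$. A *mechanism* consists of noise $u$ and a function $f$ such that $f(u,p)\sim p$ for every distribution $p$ on $[K]$. As in the impossibility proof of Lorberbom et al., we allow zero probabilities, and our hard instances use them. A *query* is a pair $(p,q)$. Its factual and counterfactual outcomes are $X=f(u,p)$ and $Y=f(u,q)$. They satisfy $\mathbb P[X\ne Y]\ge \mathrm{TV}(p,q)$, and the coupling is *maximal* when equality holds. A *two-sided* mechanism uses two such functions with the same noise, $X=f_1(u,p)$ and $Y=f_2(u,q)$.

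**Gumbel-max.** This mechanism returns $\arg\max_x[\log p(x)+\gamma_x]$ for independent standard Gumbel variables $\gamma_x$. By Proposition 1 of Lorberbom et al., whenever $p(x)q(x)>0$,

$$\mathbb P[X=Y=x]=\Big(\sum_y\max\Big\{\frac{p(y)}{p(x)},\frac{q(y)}{q(x)}\Big\}\Big)^{-1}.\tag{1}$$

**Gadgets.** Gadget 1 is two-sided. Each side builds a distribution on $[K]\times[K]$ from its input and selects a cell by Gumbel-max, using the same $K^2$ Gumbel variables. The factual side reports the row of its cell, and the counterfactual side reports the column of its cell.

Gadget 2 draws one of $m$ clusters $z$ from a prior $\pi(z)$. It then applies Gumbel-max to a distribution $\pi(\cdot\mid z,p)$, where

$$\sum_z\pi(z)\,\pi(x\mid z,p)=p(x).\tag{2}$$

For both gadgets we allow all tables with the correct marginals, so the network computing them is unrestricted.

## 3 Problem Statement: The Cost of Bounded Width

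A mechanism has *width* $W$ if it can be written as

$$f(u,p)=d\Big(\arg\max_{i\in[W]}\,[s_i(p)+\gamma_i(u)]\Big)\tag{3}$$

for a fixed decoder $d:[W]\to[K]$. The scores $s(p)$ and the joint law of $\gamma(u)$ are arbitrary. Entries may be $-\infty$ provided the maximum is finite, and ties go to the least index. Necessarily $W\ge K$, and padding increases the width freely.

Gumbel-max has width $K$, and each side of Gadget 1 has width $K^2$. Gadget 2 has width $mK$: index the scores by $(z,x)$ and set the noise to $-\infty$ outside the drawn cluster. Inverting a CDF $F$ has width $K$, with $u$ uniform on $[0,1]$, $\gamma_i=iu$ and $s_i=-\sum_{j<i}F(j)$.

Given a finitely supported query distribution $\mathcal D$ and losses $g_{p,q}:[K]^2\to[0,1]$, the objective of Lorberbom et al. is $\mathcal L(f)=\mathbb E\,g_{p,q}(X,Y)$. We study the worst-case excess

$$\mathcal E(K,W)=\sup_{\mathcal D,g}\Big(\inf_{f\text{ of width }W}\mathcal L(f)-\inf_f\mathcal L(f)\Big),$$

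where both infima are over ordinary (one-sided) mechanisms. Probabilities include the draw of the query unless a query is fixed.

**Relationship to variance.** All our lower bounds use the loss $1_{x\ne y}$. This is also a variance objective. With $e_x$ the unit vector at $x$, the estimator $e_X-e_Y$ of the effect $p-q$ has total variance $2\,\mathbb P[X\ne Y]-\|p-q\|_2^2$ on a fixed query.

## 4 Limits of Subquadratic Width

### 4.1 Counting the Behaviors of an Argmax

Fix $t$ noise vectors in $(\mathbb R\cup\{-\infty\})^W$. Each score vector produces a sequence of $t$ winning indices. Few sequences can arise in this way.

**Lemma 1.** *There is a family $\mathcal Q$ of at most $(2W^{2t}+1)^{tW}$ subsets of $[W]^t$ with two properties.*

1. *For any $t$ noise vectors, all their sequences of winners lie in a single $Q\in\mathcal Q$.*
2. *Each $Q\in\mathcal Q$ has at most $\binom{W+k-1}{k}$ distinct restrictions to any given set of $k$ coordinates.*

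The proof is in Appendix A. It uses the classical fact that a sequence of winners is determined by its histogram.

### 4.2 A Hidden-Type Instance

Let $K=nb$ with $b\ge2$. Give type $c\in[n]$ the frequency $\alpha_c=2c/(n(n+1))$. These frequencies are distinct and at most $2/n$. For an injection $v:[n]\to[K]$, let $p_v$ put mass $\alpha_c$ on $v(c)$.

To draw a query from $\mathcal D_{n,b}$, choose independently and uniformly a bijection $U:[n]\times[b]\to[K]$ and two strings $\sigma,\tau\in[b]^n$. The query is $(p_v,p_w)$, where

$$v(c)=U(c,\sigma_c),\qquad w(c)=U(c,\tau_c).$$

**Theorem 1.** *Under $\mathcal D_{n,b}$:*

1. *The mechanism that sorts the outcomes by probability and inverts the CDF is maximal on every query, and has $\mathbb P[X=Y]=1/b$.*
2. *Gumbel-max has $\mathbb P[X=Y]\ge 1/(2b-1)$.*
3. *Every two-sided mechanism whose factual side has width $W$ satisfies*
$$\mathbb P[X=Y]\le\frac1{2b-1}\Big(1+\frac{24\sqrt{bW}}{K}\Big).$$

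The proof is in Appendix B. To beat Gumbel-max, a mechanism must often choose the same type on both sides even when the two outcomes differ. This requires following a type through a random relabeling, and Lemma 1 limits how often an argmax can do so.

**Corollary 1.** *If $W=o(K^2)$, there are query distributions on $K$ outcomes for which the best mechanism has $2-o(1)$ times the agreement probability of the best mechanism of width $W$.*

To see this, let $b\to\infty$ slowly enough that $bW=o(K^2)$, and use $b\lfloor K/b\rfloor$ of the outcomes. The ratio is never above 2, by the guarantee for Gumbel-max in Corollary 2 of Lorberbom et al. Training at subquadratic width therefore cannot improve that guarantee by a constant.

The gadgets use independent Gumbel noise, which gives sharper bounds.

**Proposition 1.** *Under $\mathcal D_{n,b}$, Gadget 1 has $\mathbb P[X=Y]\le\frac1{2b-1}+\frac4K$. Gadget 2 with $m$ clusters and any prior has $\mathbb P[X=Y]\le\frac1{2b-1}+\frac{3m}K$.*

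The proof is in Appendix C. For $b=2$ the optimum is $1/2$. Gadget 1, and Gadget 2 with $o(K)$ clusters, reach at most $1/3+o(1)$.

## 5 The Optimal Rate

### 5.1 Upper Bound for Gadget 2

**Proposition 2.** *For every $\mathcal D$ and $g$ as in Section 3, every mechanism $f$ and every $m\ge1$, some instance of Gadget 2 with $m$ equally likely clusters has loss at most $\mathcal L(f)+\sqrt{K/m}$.*

The proof is in Appendix D. It uses $m$ sampled noise values as clusters and then repairs the marginals.

### 5.2 A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c_0,C,K_0>0$ such that, for all $K\ge K_0$ and $W\ge K$, some distribution $\mathcal D$ on at most $W^C$ queries has the following properties.*

1. *Some mechanism is maximal on every query.*
2. *Every two-sided mechanism whose factual side has width $W$ satisfies*
$$\mathbb P[X\ne Y]\ge\mathbb E\,\mathrm{TV}(p,q)+c_0\min\{1,K/\sqrt W\}.$$
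3. *If $W\le2^{c_0K}$, any two distinct distributions occurring in $\mathcal D$ are at total variation distance at least $1/24$.*

The third property shows that the difficulty does not come from telling nearly identical inputs apart.

The proof is in Appendices E and F. We build queries that force the outputs of a nearly maximal mechanism to lie near a word of a random code. By Lemma 1, a mechanism of width $W$ can come near only $O(W/K)$ codewords. A mixture of that many codewords misses the required marginals by $\Omega(K/\sqrt W)$.

Combining Theorem 2 with Proposition 2 at $m=\lfloor W/K\rfloor$ gives the rate.

**Corollary 2.** *For $K\ge K_0$ and $W\ge K$,*

$$\mathcal E(K,W)=\Theta\big(\min\{1,K/\sqrt W\}\big).$$

*The worst-case excess of Gadget 2 with $m$ clusters is $\Theta(\min\{1,\sqrt{K/m}\})$, whether its prior is uniform or learned. For $\varepsilon$ below an absolute constant, $\Theta(K/\varepsilon^2)$ clusters are necessary and sufficient to guarantee excess at most $\varepsilon$.*

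### 5.3 Input-Dependent Decoders

The sorting mechanism of Theorem 1 is an argmax followed by a relabeling that depends on $p$. Say that a mechanism has *adaptive width* $W$ if it has the form (3) with a decoder $d_p$ in place of $d$.

**Theorem 3.** *For $K\ge K_0$ and $W\ge K$, the worst-case excess at adaptive width $W$, defined as in Section 3, is $\Theta(\sqrt{K/W})$.*

The proof is given alongside the previous two, in Appendices D–F. Guaranteeing a small excess $\varepsilon$ thus takes width $\Theta(K^2/\varepsilon^2)$ with a fixed decoder and $\Theta(K/\varepsilon^2)$ with an adaptive one.

## 6 Related Work

The closest work is Lorberbom et al. (2021), which introduced the objective and the gadgets. We know of no earlier bounds on the gap between those gadgets and the best mechanism.

Mechanisms also appear under the name of correlated sampling (Broder, 1997; Kleinberg and Tardos, 2002; Holenstein, 2007). At total variation distance $\delta$, disagreement $2\delta/(1+\delta)$ is achievable, and Bavarian et al. (2016) show that this is optimal in the worst case. Angel and Spinka (2019) and Li and Anantharam (2019) study refinements and other costs. Their lower bounds on coupling quality apply to all mechanisms, so they do not separate an architecture from the optimum. Our Lemma 2 adapts the reduction to priority rules of Bavarian et al. In their instance, elements are present independently. In ours, exactly one element of each type is present, which makes a maximal mechanism possible and adds a term to the inequality.

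The rearrangement argument in Lemma 1 is cyclic monotonicity (Rochet, 1987), and the resulting cell count is familiar from tropical geometry (Develin and Sturmfels, 2004). The sampling step in Proposition 2 is the standard argument for reducing shared randomness (Newman, 1991). Theorem 2 uses assignment testers, also called PCPs of proximity (Dinur and Reingold, 2006; Ben-Sasson et al., 2006), in the form proved by Dinur (2007).

McFadden and Train (2000) and Chang, Narita and Saito (2022) study when mixtures of logit models approximate given choice probabilities. In our setting the marginal probabilities must be exact, and the object being approximated is the joint law across inputs.

## 7 Discussion

We have found the worst-case cost of bounded width up to constant factors. Among mechanisms with a fixed decoder, a new score network or noise distribution cannot improve on the rate of Gadget 2. An input-dependent decoder does improve it, which suggests learned relabelings as a component of future gadgets.

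The results have several limitations. The instances in Theorems 2 and 3 depend on $W$, and the constants are small. The upper bounds do not address network size or training. Also, there is no comparable lower bound for the variance of a single scalar reward fixed in advance, since inverting the CDF in order of reward is then optimal and has width $K$. It would be interesting to know the width needed for a small number of rewards at once.

## A Proof of Lemma 1

For $\Gamma\in\mathbb R^{t\times W}$, let $Q(\Gamma)$ be the set of $i\in[W]^t$ such that

$$\sum_z\Gamma_{z,i_z}>\sum_z\Gamma_{z,i'_z}\quad\text{for every rearrangement }i'\ne i\text{ of }i.\tag{4}$$

Let $\mathcal Q$ consist of all these sets. The set $Q(\Gamma)$ is determined by the signs of at most $W^{2t}$ linear forms in $tW$ variables. Since $L$ linear forms in $D$ variables have at most $\sum_{j\le D}2^j\binom Lj\le(2L+1)^D$ sign patterns, the bound on $|\mathcal Q|$ follows.

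For the first property, choose one score vector for each of the finitely many sequences of winners. Replace each $-\infty$ in these scores and in the noise by a sufficiently negative real number. Then subtract a sufficiently small positive multiple of $i$ from each score $s_i$. The winners are unchanged and all are now strict. Let $\Gamma$ have the modified noise vectors as rows. If $s$ has winners $i$, then

$$s_{i_z}+\Gamma_{z,i_z}\ge s_{i'_z}+\Gamma_{z,i'_z}$$

for all $z$, strictly when $i'_z\ne i_z$. When we sum over $z$ for a rearrangement $i'$, the scores cancel and (4) remains.

For the second property, suppose $i,i'\in Q(\Gamma)$ have restrictions to a set $J$ that are distinct rearrangements of each other. Replacing $i|_J$ by $i'|_J$ in (4) gives $\sum_{z\in J}\Gamma_{z,i_z}>\sum_{z\in J}\Gamma_{z,i'_z}$. Exchanging the roles of $i$ and $i'$ gives the opposite inequality, a contradiction. So a restriction is determined by its histogram, and there are $\binom{W+k-1}k$ histograms when $|J|=k$. ∎

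## B Proof of Theorem 1

**Lemma 2.** *Let $\sigma,\tau$ be independent and uniform in $[b]^n$, and let $A,B:[b]^n\to[n]$ be arbitrary rules. Put*

$$G=\sum_c\mathbb P[A(\sigma)=B(\tau)=c,\ \sigma_c=\tau_c],\qquad M=\sum_c\mathbb P[A(\sigma)=B(\tau)=c,\ \sigma_c\ne\tau_c].$$

*Then $(2b-1)G\le1+M$.*

*Proof.* Associate with $A$ the vector $a^A_{cj}=\mathbb P[A(\sigma)=c,\ \sigma_c=j]$. Define

$$\langle a,a'\rangle=2b\sum_{c,j}a_{cj}a'_{cj}-\sum_c\Big(\sum_ja_{cj}\Big)\Big(\sum_ja'_{cj}\Big).$$

This is an inner product, because $(\sum_ja_{cj})^2\le b\sum_ja_{cj}^2$. By independence, $\langle a^A,a^B\rangle=2bG-(G+M)$. By Cauchy–Schwarz, it suffices to show that every $a^A$ has norm at most 1.

Let $a$ be a vector of largest norm among all rules, and write $\langle a,a'\rangle=\sum\lambda_{cj}a'_{cj}$. Call the pair $(c,j)$ *present* if $\sigma_c=j$. This linear function is maximized over rules by a *priority rule*, which orders the pairs by decreasing $\lambda_{cj}$ and selects the first one present. Its vector $a'$ satisfies $\|a\|^2\le\langle a,a'\rangle\le\|a\|\|a'\|$. We may therefore assume that $a$ comes from a priority rule.

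List the pairs in priority order, stopping once all $b$ pairs of some type have appeared. Later pairs are never selected. Let $a_k$ be the probability that the $k$th pair is selected, let $r_k$ be the number of earlier pairs of its type, and let $S_k$ be the probability that none of the first $k$ pairs is present. Then $S_{k-1}=(b-r_k)a_k$ and $S_k=S_{k-1}-a_k$. Since $S_k$ runs from 1 to 0,

$$1=\sum_k(S_{k-1}^2-S_k^2)=\sum_k(2b-1-2r_k)\,a_k^2.$$

Also, $a_k$ is $1/b$ times the probability that no earlier pair of another type is present. Hence $a_l\ge a_k$ whenever $l<k$ have the same type, and

$$\|a\|^2=(2b-1)\sum_ka_k^2-2\sum_{\substack{l<k\\ \text{same type}}}a_la_k\le\sum_k(2b-1-2r_k)\,a_k^2=1.\qquad∎$$

**Parts 1 and 2.** Let $\Delta=\{c:\sigma_c\ne\tau_c\}$ and $\omega=\sum_{c\notin\Delta}\alpha_c$, so that $\mathbb E\,\omega=1/b$. The outcomes common to $p_v$ and $p_w$ are exactly the $v(c)$ with $c\notin\Delta$, and each has mass $\alpha_c$ on both sides. Thus $\mathrm{TV}(p_v,p_w)=1-\omega$.

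The sorting mechanism draws $c\sim\alpha$ and returns $v(c)$ on input $p_v$. It agrees with probability $\omega$ and so is maximal. By (1), Gumbel-max agrees with probability $\omega/(2-\omega)$. By convexity, the mean of this is at least $1/(2b-1)$.

**Part 3.** For fixed $U$ and almost every $u$, we have $X=v(A(\sigma))$ and $Y=w(B(\tau))$ for some rules $A,B$. Averaging Lemma 2 gives

$$\mathbb P[X=Y]\le\frac{1+\bar M}{2b-1},\qquad \bar M=\mathbb P[\exists c\in\Delta:\ X=v(c),\ Y=w(c)].\tag{5}$$

Condition on $w$ and $\Delta$. Then $v|_\Delta$ is a uniform injection into the $L=K-n\ge K/2$ outcomes outside the image of $w$, and it is independent of $u$. For each $c$, draw $u_c$ from the law of $u$ given $f_2(u,p_w)=w(c)$, independently of $v$. This event has probability $\alpha_c\le2/n$. The conditional value of $\bar M$ is therefore at most $(2/n)\,\mathbb EH$, where

$$H=\#\{c\in\Delta:f_1(u_c,p_v)=v(c)\}.$$

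Now fix the $u_c$, and let $1\le k\le|\Delta|$. If $H\ge k$, then on some $k$-subset of $\Delta$ the injection $v$ equals a decoded sequence of winners. By Lemma 1, each subset admits at most $\binom{W+k-1}k$ such sequences. The injection matches any one of them with probability at most $1/(L(L-1)\cdots(L-k+1))\le(e/L)^k$. Since $k\le n\le W/2$,

$$\mathbb P[H\ge k]\le\Big(\frac{en}k\cdot\frac{3eW}{2k}\cdot\frac{2e}K\Big)^k=\Big(\frac{3e^3W}{bk^2}\Big)^k.$$

This is at most $2^{-k}$ for $k\ge11\sqrt{W/b}$. Hence $\mathbb EH\le11\sqrt{W/b}+1\le12\sqrt{W/b}$. It follows that $\bar M\le24\sqrt{bW}/K$, and (5) completes the proof. ∎

## C Proof of Proposition 1

Let $I,I'$ be the Gumbel-max winners for probability vectors $a,a'$ under shared noise. We claim that

$$\mathbb P[I=i,\ I'=j]\le2a_ia'_j\qquad(i\ne j).\tag{6}$$

We may assume $a_ia'_j>0$. The variables $E_k=e^{-\gamma_k}$ are independent unit exponentials. Substitute $E_i=a_is$ and $E_j=a'_jt$. The event then requires $E_k\ge\max\{a_ks,a'_kt\}$ for all $k$. Where the requirements for $k=i,j$ hold, the density of $(s,t)$ times the probability of the remaining requirements is

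$$a_ia'_j\exp\Big(-\sum_k\max\{a_ks,a'_kt\}\Big)\le a_ia'_j\,e^{-\max\{s,t\}}.$$

Integrating over $s,t>0$ proves (6).

For Gadget 2, equation (2) gives $\pi(z)\pi(v(c)\mid z,p_v)\le2/n$. Applying (6) within each cluster,

$$\bar M\le2\,\mathbb E\sum_z\sum_{c\in\Delta}\pi(z)\,\pi(v(c)\mid z,p_v)\,\pi(w(c)\mid z,p_w)\le\frac{4m}n.$$

For Gadget 1, split the event in (5) according to whether the two sides select the same cell. By (6), distinct cells contribute at most $2\sum_c\alpha_c^2\le4/n$. A common cell must be $(v(c),w(c))$ for some $c\in\Delta$. Given $u$, $v$ and $\Delta$, the factual cell and hence $c$ are fixed, while $w(c)$ is uniform on $K-n\ge n$ outcomes. This case contributes at most $1/n$, so $\bar M\le5/n$.

Both bounds now follow from (5) and $n(2b-1)\ge3K/2$. ∎

## D Proofs of the Upper Bounds

Draw independent copies $u_1,\dots,u_m$ of the noise of $f$. Let $\hat p$ be the empirical distribution of the outcomes $f(u_z,p)$. Then

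$$\mathbb E\,\mathrm{TV}(\hat p,p)\le\tfrac12\sum_x\sqrt{p(x)/m}\le\tfrac12\sqrt{K/m}.$$

We can therefore fix $u_1,\dots,u_m$ so that

$$\mathbb E_{\mathcal D}\Big[\frac1m\sum_zg_{p,q}\big(f(u_z,p),f(u_z,q)\big)+\mathrm{TV}(\hat p,p)+\mathrm{TV}(\hat q,q)\Big]\le\mathcal L(f)+\sqrt{K/m}.\tag{7}$$

Given $p$, divide $[0,1)$ into $m$ equal intervals and label the $z$th by $f(u_z,p)$. For each $x$ with $\hat p(x)>p(x)$, erase the label from the rightmost part, of measure $\hat p(x)-p(x)$, of the set labeled $x$. Refill the erased set from left to right, giving measure $p(x)-\hat p(x)$ to each outcome with a deficit.

The label of a uniform point now has law $p$, and the labels changed on a set of measure $\mathrm{TV}(\hat p,p)$. Each outcome added at most one breakpoint, so there are at most $m+K$ pieces.

**Proposition 2.** Let $\pi(\cdot\mid z,p)$ be the law of the label on the $z$th interval. Then (2) holds for the uniform prior. The output of the gadget differs from $f(u_z,p)$ with probability $\mathrm{TV}(\hat p,p)$. Since $g$ takes values in $[0,1]$, its loss is at most the left side of (7). ∎

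**Upper bound in Theorem 3.** Select the piece containing a shared uniform point by CDF inversion, and let $d_p$ return its label. This mechanism has adaptive width $m+K$, and (7) bounds its loss in the same way. For $W\ge2K$, taking $m=W-K$ gives excess at most $\sqrt{2K/W}$. For $W<2K$ that bound is trivial. ∎

## E A Code That Narrow Mechanisms Cannot Sample

Let $n\ge128$ be a power of two, and let $F=\mathbb F_2^{\log_2n}$. We treat two cases together.

- In the *fixed case*, $W\ge n^2$ and $h=\lceil100W/n\rceil$.
- In the *adaptive case*, $W\ge n$ and $h=4W$.

Put $t=2h$, so that $2n\le t\le8W$ in both cases. Let $\mu$ give mass $1/2$ to the index $0$ and mass $1/(4t)$ to each of $1,\dots,2t$. We write $\mathrm{dist}$ for relative Hamming distance.

**Lemma 3.** *There are $N\le W^{O(1)}$ and a list $\mathcal C$ of words $c^0=0,c^1,\dots,c^{2t}\in F^N$ with the following property. Let*

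$$X_j(u)=d_j\big(\arg\max_{i\in[W]}[s^j_i+\gamma_i(u)]\big),\qquad j\in[N],$$

*where $d_j:[W]\to F$, and all $d_j$ are equal in the fixed case. If each $X_j$ has the law of $c^r_j$ for $r\sim\mu$, then the word $X(u)=(X_1(u),\dots,X_N(u))$ satisfies*

$$\mathbb E\,\mathrm{dist}(X(u),\mathcal C)\ge\frac1{576}\sqrt{n/t}.$$

*Proof.* Choose all symbols of $c^1,\dots,c^{2t}$ independently and uniformly. Let $\delta=\sqrt{n/t}/144$. For a distribution $\nu$ on indices, let $\nu_j$ be the law of $c^r_j$ for $r\sim\nu$. We show that, when $N$ is a sufficiently large fixed power of $W$, each of the following holds with probability above $1/2$.

- **(a)** For every $X$ of the stated form, fewer than $t$ nonzero indices $r$ have $\mathrm{dist}(X(u),c^r)\le1/4$ for some $u$.
- **(b)** Every $\nu$ with at most $t$ nonzero indices in its support has $\frac1N\sum_j\mathrm{TV}(\nu_j,\mu_j)\ge\delta$.

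*Proof of (a).* Fix distinct nonzero indices $r_1,\dots,r_t$, a set $Q\in\mathcal Q$ from Lemma 1, and, in the fixed case, a decoder $d$. Call position $j$ *matched* if some $i\in Q$ has $d(i_z)=c^{r_z}_j$ for at least $h$ values of $z$. In the adaptive case, call it matched if this holds for some decoder $d$.

By Lemma 1, in the fixed case a position is matched with probability at most

$$\binom{2h}h\binom{W+h-1}h n^{-h}\le\Big(\frac{4e(1+W/h)}n\Big)^h\le\Big(4e\Big(\frac1{128}+\frac1{100}\Big)\Big)^h\le\frac14.$$

In the adaptive case, a union bound over decoders gives $n^W(5e/n)^{4W}\le1/4$. Positions are independent. By Hoeffding's inequality, the probability that at least $N/2$ of them are matched is at most $e^{-N/8}$.

There are at most $(2t)^t\,|\mathcal Q|\,n^W=\exp(W^{O(1)})$ choices of the data we fixed. So with probability above $1/2$, every choice has fewer than $N/2$ matched positions.

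Suppose now that $\mathrm{dist}(X(u_z),c^{r_z})\le1/4$ for $z=1,\dots,t$. By Markov's inequality, at least $N/2$ positions $j$ have $X_j(u_z)=c_j^{r_z}$ for at least $h$ values of $z$. These positions are matched for the set $Q$ that Lemma 1 assigns to $\gamma(u_1),\dots,\gamma(u_t)$, a contradiction.

*Proof of (b).* Fix $\nu$ and a set $T$ of $t$ nonzero indices outside its support. Fix a position $j$ and a symbol $x$, and condition on the words with indices outside $T$. Then

$$\mu_j(x)-\nu_j(x)=\frac{B-y}{4t},$$

where $y$ is a constant and $B\sim\mathrm{Bin}(t,1/n)$.

The variance $V=(t/n)(1-1/n)$ of $B$ is at least 1, and its fourth central moment is at most $3V^2+V\le4V^2$. Hölder's inequality gives $\mathbb E|B-\mathbb EB|\ge\sqrt V/2\ge\sqrt{t/n}/3$. The triangle inequality gives $\mathbb E|B-y|\ge\frac12\mathbb E|B-\mathbb EB|$. Summing over $x$,

$$\mathbb E\,\mathrm{TV}(\nu_j,\mu_j)\ge\frac n2\cdot\frac1{4t}\cdot\frac{\sqrt{t/n}}6=3\delta.$$

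By Hoeffding's inequality, the average over $j$ falls below $2\delta$ with probability at most $e^{-2N\delta^2}$. The admissible $\nu$ have a $\delta$-net in total variation of size $(t/\delta)^{O(t)}$, and the average is 1-Lipschitz in $\nu$. A union bound over the net proves (b).

*Conclusion.* Fix a list satisfying (a) and (b). Let $r(u)$ be the index of a word nearest to $X(u)$ if that word is within distance $1/4$, and let $r(u)=0$ otherwise. In either case,

$$\mathrm{dist}(X(u),c^{r(u)})\le4\,\mathrm{dist}(X(u),\mathcal C).$$

By (a), the law $\nu$ of $r(u)$ is admissible in (b). Since $X_j\sim\mu_j$ and $c_j^{r(u)}\sim\nu_j$,

$$4\,\mathbb E\,\mathrm{dist}(X(u),\mathcal C)\ge\frac1N\sum_j\mathbb P\big[X_j\ne c^{r(u)}_j\big]\ge\frac1N\sum_j\mathrm{TV}(\mu_j,\nu_j)\ge\delta.\qquad∎$$

## F Proofs of the Lower Bounds in Theorems 2 and 3

We use the following published result.

**Assignment testers (Dinur, 2007).** *There are a finite alphabet $\Sigma\supseteq\{0,1\}$ and a constant $\kappa\in(0,1]$ with the following property. For every satisfiable Boolean circuit $\Phi$ there is a graph of size polynomial in that of $\Phi$, whose vertices include the inputs of $\Phi$ and whose edges carry binary constraints over $\Sigma$, such that:*

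- *every satisfying input of $\Phi$ extends to an assignment satisfying all the constraints;*
- *every assignment whose input part is Boolean, and at relative distance $\rho$ from the satisfying inputs, violates at least a $\kappa\rho$ fraction of the constraints.*

Let $n$ be the power of two in $(K/8,K/4]$. Choose $K_0$ so that $n\ge\max\{128,|\Sigma|^2\}$. For Theorem 2, first replace $W$ by $\max\{W,K^2\}\le W^2$, which affects only the constants, and take $\mathcal C$ from the fixed case of Lemma 3. For Theorem 3, take $\mathcal C$ from the adaptive case.

### F.1 From the code to local checks

Encode $x\in F^N$ by the bits $\mathrm{Had}(x)=(\lambda\cdot x_j)_{j\in[N],\lambda\in F}$. This encoding halves relative distances exactly. Apply the tester to a circuit of size $W^{O(1)}$ that accepts precisely $\mathrm{Had}(\mathcal C)$.

We introduce two kinds of variables. The *lower* variables are the vertices of the graph, with values in $\Sigma$. The *upper* variables are the positions $j\in[N]$ and the edges of the graph. A position takes values in $F$. An edge takes as values its satisfying pairs, which we identify with elements of $F$.

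A *link* $(v,w,\varphi)$ requires the value of the lower variable $w$ to be $\varphi$ of the value of the upper variable $v$. Links of the first kind join position $j$ to input bit $(j,\lambda)$, with $\varphi(x)=\lambda\cdot x$. Links of the second kind join an edge to each of its endpoints by projection. For each index $r\in\{0,\dots,2t\}$, fix values $a_v(r)$ of all variables that satisfy every link and have $a_j(r)=c^r_j$.

Consider any assignment with Boolean input bits and position values $x$. Suppose it violates fractions $\beta_1,\beta_2$ of the two kinds of links. Its input bits are at distance $\beta_1$ from $\mathrm{Had}(x)$. At most a $2\beta_2$ fraction of the edge constraints fail, so the input bits are also within $2\beta_2/\kappa$ of $\mathrm{Had}(\mathcal C)$. Hence

$$\mathrm{dist}(x,\mathcal C)\le\frac4\kappa(\beta_1+\beta_2).\tag{8}$$

### F.2 From local checks to queries

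Let $\ell=\lfloor K/12\rfloor$. The outcomes are disjoint copies of $F$, of $\Sigma$, and of three *tag blocks* $T_i=\{i\}\times[\ell]\times\{0,1\}$ for $i\in[3]$. These use at most $K$ outcomes. Upper values lie in the copy of $F$, and lower values lie in the copy of $\Sigma$. The tags serve to make all our distributions distinct.

The *blocks* of a link $(v,w,\varphi)$ are the three tag blocks and the sets $\varphi^{-1}(y)\cup\{y\}$ for $y\in\Sigma$. A *hybrid* $\eta$ of the link marks one tag block "own" and marks each other block either "$v$" or "$w$". Each link has a constant number of hybrids.

Give all variables and hybrids distinct vectors $\theta\in[0,1]^\ell$. We need $W^{O(1)}$ such vectors. If $W\le2^{c_0K}$ and $c_0$ is small enough, the Gilbert–Varshamov bound lets us choose them in $\{0,1\}^\ell$ at pairwise relative distance at least $1/4$, and we do so.

Draw independently $r\sim\mu$ and uniform $i\in[3]$, $k\in[\ell]$ and $\xi\in[0,1)$. For each variable $v$, upper or lower, put

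$$Z_v=\begin{cases}a_v(r)&\text{if }r\ne0,\\ \big(i,k,1[\xi<\theta_v(k)]\big)&\text{if }r=0.\end{cases}$$

For every link, $Z_v$ and $Z_w$ lie in the same block. For a hybrid $\eta$ of that link, let $Z_\eta$ equal $Z_v$ or $Z_w$ according to the mark of this block. If the block is marked "own", let $Z_\eta=(i,k,1[\xi<\theta_\eta(k)])$. Write $p_v$ and $p_\eta$ for the laws of these random outcomes.

To draw a query from $\mathcal D$, choose one of the two kinds of links with equal probability, then a uniform link $(v,w,\varphi)$ of that kind, then a uniform hybrid $\eta$ of it. Output $(p_v,p_\eta)$ or $(p_w,p_\eta)$ with equal probability. There are $W^{O(1)}$ queries.

**Separation.** Any two of our random outcomes use different vectors $\theta$ in at least one tag block, so their laws are distinct. Each tag block has mass $1/6$. With the Gilbert–Varshamov choice, the laws are therefore at distance at least $1/24$.

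**A maximal mechanism.** Since the laws are distinct, we can define a mechanism that returns $Z_v$ on input $p_v$ and $Z_\eta$ on input $p_\eta$, and inverts the CDF on all other inputs. Consider the query $(p_v,p_\eta)$ block by block.

- In a block marked "$v$", the two outputs coincide.
- In a non-tag block marked "$w$", the two laws have disjoint supports, one in $F$ and one in $\Sigma$.
- In a tag block, the outputs share $(i,k)$ and compare the same $\xi$ with two thresholds.

In each case $\mathbb P[Z_v=Z_\eta=x]=\min\{p_v(x),p_\eta(x)\}$ for all $x$, so the coupling is maximal. The query $(p_w,p_\eta)$ is symmetric.

### F.3 Small excess forces proximity to the code

Take any two-sided mechanism whose factual side has width $W$, or adaptive width $W$ for Theorem 3. Its excess on a fixed query is

$$\epsilon(p,q)=\mathbb P[X\ne Y]-\mathrm{TV}(p,q)=\sum_x\big(\min\{p(x),q(x)\}-\mathbb P[X=Y=x]\big).$$

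Every term is nonnegative. So if $p(x)=q(x)$ for all $x$ in a set $S$, then

$$\mathbb P[X\in S,\ Y\ne X]\le\epsilon(p,q).\tag{9}$$

Let $\bar\epsilon=\mathbb E_{\mathcal D}\,\epsilon(p,q)$. Put $X_v=f_1(u,p_v)$ for each variable and $Y_\eta=f_2(u,p_\eta)$ for each hybrid.

Fix a link and one of its hybrids $\eta$. Suppose that $X_v$ lies in a block marked "$v$" and $X_w$ lies in a block marked "$w$". Then $X_v\ne X_w$, so $Y_\eta$ differs from at least one of them. We have $p_\eta=p_v$ on blocks marked "$v$" and $p_\eta=p_w$ on blocks marked "$w$". By (9), the supposed event has probability at most $\epsilon(p_v,p_\eta)+\epsilon(p_w,p_\eta)$.

For any two distinct blocks, a uniform hybrid marks the first "$v$" and the second "$w$" with probability at least $\frac13\cdot\frac14$. The pair $(X_v,X_w)$ does not depend on $\eta$. Therefore

$$\mathbb P[X_v,X_w\text{ lie in different blocks}]\le12\,\mathbb E_\eta\big[\epsilon(p_v,p_\eta)+\epsilon(p_w,p_\eta)\big].\tag{10}$$

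Define $X'_v=a_v(0)$ if $X_v$ is a tag, and $X'_v=X_v$ otherwise. Almost surely each $X_v$ lies in the support of $p_v$, so $X'$ is a valid assignment with Boolean input bits. It satisfies every link for which $X_v$ and $X_w$ share a block. Averaging (10) over links gives $\mathbb E[\beta_1+\beta_2]\le48\,\bar\epsilon$ for this assignment. By (8),

$$\mathbb E\,\mathrm{dist}\big((X'_j)_{j\in[N]},\mathcal C\big)\le\frac{192\,\bar\epsilon}{\kappa}.$$

For every position $j$ we have $a_j(0)=0$, so $X'_j$ is obtained from $X_j$ by a map that does not depend on $j$. Thus the $X'_j$ have the form required in Lemma 3, with a common decoder in the fixed case. Each $X'_j$ also has the law of $c^r_j$ for $r\sim\mu$. Lemma 3 gives

$$\bar\epsilon\ge\frac{\kappa}{192\cdot576}\sqrt{n/t}.$$

In the fixed case, $t\le202W/n$ and $n>K/8$, so $\bar\epsilon=\Omega(K/\sqrt W)$. This proves Theorem 2. In the adaptive case, $t=8W$, so $\bar\epsilon=\Omega(\sqrt{K/W})$. Together with Appendix D, this proves Theorem 3. ∎
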